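\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sq}{\operatorname{sq}}
\newcommand{\red}{\operatorname{red}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{\textbf{Fidelity of recovery with communication, extendibility, and the staircase below squashed entanglement}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Squashed entanglement is the least communication rate at which a lost share of a bipartite state can be restored with fidelity tending to one, given the best side information. The geometric squashed entanglement of Seshadreesan and Wilde measures the best fidelity with no communication at all. This paper determines what happens between these two ends. For every finite-dimensional state we define single-letter rates $0=r_1\leq r_2\leq\cdots$ that converge to the squashed entanglement. We prove that the fidelity of recovery of $n$ copies, assisted by a message of rate $r$ and optimized over all extensions of the $n$ copies, converges to $\cos^2(\pi/(k+1))$ whenever $r_k<r<r_{k+1}$. Away from the thresholds and their limit, the asymptotic fidelity is therefore confined to the universal set $\{0,\frac14,\frac12,\ldots,1\}$. For erasure states we compute all the thresholds and show that ordinary state redistribution with optimal side information follows the same infinite staircase. Thus the task that gives squashed entanglement its operational meaning has no strong converse in general. With no communication, the limiting fidelity of an entangled state is $\cos^2(\pi/(k+1))$, where $k$ is the largest number for which it is $k$-extendible. We also approximate the geometric squashed entanglement by semidefinite programs with an optimal, dimension-independent error, and we identify its regularization with the surprisal of the unextendible fidelity. Finally, we show that it is not additive, not monogamous, and not an LOCC monotone, and that it is lockable on one side but not on the other.
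\end{abstract}

\section{Introduction}

The conditional mutual information $I(A;B|E)=H(AE)+H(BE)-H(E)-H(ABE)$ is twice the optimal rate of quantum communication in state redistribution \cite{DY08,YD09}. Minimizing it over the extensions of a state $\rho_{AB}$ gives the squashed entanglement \cite{CW04},
\begin{equation}
E^{\sq}(A;B)_\rho\equiv\frac12\inf\{I(A;B|E)_\omega:\omega_{AB}=\rho_{AB}\}.
\end{equation}
As Oppenheim observed \cite{Opp08}, $E^{\sq}$ is consequently the least rate at which $A$ can be transmitted with vanishing error when sender and receiver hold the most helpful side information.

In search of one-shot counterparts of these quantities, Seshadreesan and Wilde \cite{SW15} introduced the fidelity of recovery and its squashed version,
\begin{equation}
F(A;B|E)_\omega\equiv\sup_{\mathcal R_{E\to AE}}F(\omega_{ABE},\mathcal R(\omega_{BE})),\qquad
F^{\sq}(A;B)_\rho\equiv\sup_{\omega:\,\omega_{AB}=\rho_{AB}}F(A;B|E)_\omega .
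\end{equation}
They called $E_F^{\sq}\equiv-\frac12\log F^{\sq}$ the geometric squashed entanglement, and proved that it is faithful, subadditive, and monotone under local operations and classical communication from Bob to Alice. They left open whether it is additive, monogamous, nonlockable, or monotone under all LOCC, and how asymmetric the fidelity of recovery can be. Behind these questions is a more basic one: what is the theory of squashed entanglement when the error is not required to vanish?

For a \emph{fixed} extension, the picture is by now clear. The fidelity of recovery is at least $e^{-I(A;B|E)}$ \cite{FR15} and is multiplicative \cite{BT16}. Redistribution of a tensor-power state obeys an exponential strong converse \cite{BCT16,LWD16}, and the exponent of a non-signalling assisted version has recently been studied \cite{Ren26}. The optimization over extensions is much less understood. No bound on the dimension of $E$ suffices for $E^{\sq}$ \cite{AS26}, although semidefinite lower bounds are available \cite{FF22}. Li and Winter \cite{LW18} related small $E^{\sq}$ to high extendibility, up to dimension-dependent factors. Lami \cite{Lam26} proved that $E^{\sq}$ is a strong converse bound for entanglement distillation. These results suggest that, below the rate $E^{\sq}$, the fidelity in Oppenheim's task should also tend to zero.

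We show that this is false, and we determine the actual behavior of recovery with communication for every state. A receiver with good side information may be able to produce the lost system several times in succession, at a reduced rate, before the side information is used up. If it can do so along a sequence of $k$ extensions, then an extension that carries a clock with $k$ positions is recovered with fidelity $\cos^2(\pi/(k+1))$. The main work of the paper is the converse, which shows that no collective extension of $n$ copies does better.

\section{Summary of results}

\subsection{The staircase}

Let $F_m^{\sq}(A;B)_\rho$ be defined like $F^{\sq}$, except that the recovery map also receives an $m$-dimensional message from a helper who holds everything outside $BE$ (Definition~\ref{def:Fm}). The threshold $r_k$ is the least rate per step needed to pass through $k$ extensions of $\rho_{AB}$ in succession (Definition~\ref{def:relay}). It refers to a single copy of $\rho_{AB}$, with auxiliary systems of unrestricted finite dimension. We prove the following for all finite-dimensional states.

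\begin{enumerate}
\item \textbf{(Staircase)} If $r_k<r<r_{k+1}$, then
\begin{equation}
\lim_{n\to\infty}F^{\sq}_{\lfloor e^{nr}\rfloor}(A^n;B^n)_{\rho^{\otimes n}}=\cos^2\frac{\pi}{k+1}.
\end{equation}
Equivalently, for $k\geq2$, the optimal rate is $r_k$ at every target fidelity strictly between $\cos^2(\pi/k)$ and $\cos^2(\pi/(k+1))$.
\item \textbf{(Thresholds)} The rate $r_k$ vanishes exactly when $\rho_{AB}$ is $k$-extendible on $A$. The sequence $r_k$ is non-decreasing and converges to $E^{\sq}(A;B)_\rho$, with a gap of at most $H(B)_\rho/(k-1)$.
\item \textbf{(State redistribution)} The upper bound in the staircase holds for ordinary state redistribution with arbitrary side information. For erasure states it is attained, and there are infinitely many steps.
\end{enumerate}

\subsection{Geometric squashed entanglement}

\begin{enumerate}
\item \textbf{(Many copies)} If $\rho_{AB}$ is $k$-extendible but not $(k+1)$-extendible on $A$, then $F^{\sq}$ of $\rho^{\otimes n}$ converges to $\cos^2(\pi/(k+1))$.
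\item \textbf{(Computation)} A semidefinite program on $\ell+1$ copies of $A$ determines $F^{\sq}$ up to the factor $\cos^2(\pi/(\ell+2))$. This factor is optimal for that program, for every $\ell$.
\item \textbf{(Regularization)} $E_F^{\sq}$ is within $\log2$ of the additive measure defined by the unextendible fidelity of Wang, Wang, and Wilde \cite{WWW19}. Its regularization equals that measure.
\item \textbf{(Open questions)} $E_F^{\sq}$ is not additive, not monogamous, and not an LOCC monotone. It is lockable on $B$ but not on $A$. The fidelity $F(A;B|E)$ can be arbitrarily close to one while $F(B;A|E)$ is arbitrarily close to zero.
\end{enumerate}

\subsection{Origin of the methods}

Clock registers of the kind used here are familiar from catalysis \cite{DFLY05} and coherent state exchange \cite{LTW13}, and their sine weights from phase estimation \cite{BDM99}. Correlated catalysts are known to destroy strong converses in entanglement manipulation; see \cite{Cost26} and references therein. Sutter and Renner \cite{SR18} showed that good recoverability is compatible with large conditional mutual information.

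Our converse has three parts. A minimax argument turns $r<r_{k+1}$ into inequalities for a single copy. It uses the randomization criterion of Blackwell and Le Cam, whose quantum version is treated in \cite{Jen16}. A sequential betting game then turns these into exponential inequalities for $n$ copies, uniformly in all auxiliary dimensions. This is the main new step. Its structure is modeled on the Haagerup tensor product \cite{Pis03}, and its estimates use complex interpolation in the manner of \cite{Bei13,Wil15}; see also \cite{Lam26}. Finally, the exponential inequalities make a certain contraction almost nilpotent, and the argument of Haagerup and de la Harpe \cite{HH92} gives the cosine.

\section{Preliminaries}

All systems are finite-dimensional and logarithms are natural. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, the operator norm is $\|\cdot\|$, and $\pi$ with a system label denotes a maximally mixed state. Subscripts indicate marginals, and identity factors are suppressed. We set $d=|B|$ and assume $\rho_B>0$, which loses nothing because we may restrict $B$ to the support of $\rho_B$. A state $\rho_{AB}$ is \emph{$k$-extendible} if some $\gamma_{BA_1\cdots A_k}$ has $\gamma_{A_jB}=\rho_{AB}$ for all $j$. It is $k$-extendible for every $k$ exactly when it is separable \cite{DPS04}.

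We use the following known facts.

\textbf{Extensions.} Every extension of a state arises from a purification by a channel on the purifying system. By Uhlmann's theorem, for every extension $\sigma_{ABX}$ of $\sigma_{AB}$ there is an extension $\rho_{ABX}$ of $\rho_{AB}$ with $F(\rho_{ABX},\sigma_{ABX})=F(\rho_{AB},\sigma_{AB})$. In particular, if $\|\rho_{AB}-\sigma_{AB}\|_1\leq\delta$, then this extension satisfies $\|\rho_{ABX}-\sigma_{ABX}\|_1\leq2\sqrt\delta$. Every $X_{BK}\geq0$ satisfies
\begin{equation}
X_{BK}\leq|B|\,I_B\otimes X_K.\label{eq:pinch}
\end{equation}

\textbf{Entropies.} The conditional entropy $H(B|K)$ is uniformly continuous in trace distance, with a modulus that depends only on $d$ \cite{AF04}. The inequality $F(A;B|E)\geq e^{-I(A;B|E)}$ holds for all states \cite{FR15}.

\textbf{State redistribution} \cite{DY08,YD09}. Let $\chi_{BEMG}$ be pure, with $MG$ at a sender and $E$ at a receiver, and let $r>\frac12I(B;M|E)_\chi$. Using shared maximally entangled states and one message of dimension at most $e^{nr}$, they can move $M^n$ to the receiver so that the fidelity with $\chi^{\otimes n}$ tends to one.

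\textbf{Minimax} \cite{Fan53}. Let $\mathcal X$ be a compact convex set and $\mathcal Y$ any set. Let $\mathcal L(x,y)$ be continuous and affine in $x$. Suppose that for all $y,y'\in\mathcal Y$ and $p\in[0,1]$ there is $y''$ with $\mathcal L(\cdot,y'')=p\mathcal L(\cdot,y)+(1-p)\mathcal L(\cdot,y')$. Then $\max_x\inf_y\mathcal L=\inf_y\max_x\mathcal L$.

\textbf{The strip.} Let $\xi$ be a vector-valued function that is bounded and continuous on $0\leq\operatorname{Re}z\leq1$ and analytic inside. For $0<\theta<1$, the Poisson formula gives probability measures $\nu_0,\nu_1$, depending only on $\theta$, with
\begin{equation}
\xi(\theta)=(1-\theta)\int\xi(it)\,d\nu_0(t)+\theta\int\xi(1+it)\,d\nu_1(t).\label{eq:poisson}
\end{equation}
We also use the three-line theorem.

\section{Fidelity of recovery with communication}

\begin{definition}[Recovery with a message]\label{def:Fm}
For a state $\rho_{AB}$ and an integer $m\geq1$, let
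\begin{equation}
F_m^{\sq}(A;B)_\rho\equiv\sup F\big(\omega_{ABE},\mathcal R_{EM\to AE}(\chi_{BEM})\big).
\end{equation}
The supremum is over extensions $\omega_{ABE}$ of $\rho_{AB}$, extensions $\chi_{BEM}$ of $\omega_{BE}$ with $|M|\leq m$, and channels $\mathcal R$.
\end{definition}

The extensions $\chi_{BEM}$ are exactly the states that a helper can create by acting on the system that purifies $BE$, which includes the lost system $A$. For $m=1$ we get $F^{\sq}$.

\begin{definition}[Relays and thresholds]\label{def:relay}
A relay of length $k\geq2$ for $\rho_{AB}$ consists of extensions $\omega^1_{ABE_1},\ldots,\omega^k_{ABE_k}$ of $\rho_{AB}$ together with, for each $j<k$, an extension $\chi^j_{BE_jM_j}$ of $\omega^j_{BE_j}$ and a channel $\mathcal R^j_{E_jM_j\to AE_{j+1}}$ such that $\mathcal R^j(\chi^j)=\omega^{j+1}$. Set $r_1\equiv0$ and
\begin{equation}
r_k\equiv\frac12\inf\max_{1\leq j<k}I(B;M_j|E_j)_{\chi^j},
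\end{equation}
where the infimum is over all relays of length $k$.
\end{definition}

\begin{theorem}[Staircase]\label{thm:main}
Let $\rho_{AB}$ be a finite-dimensional state, let $k\geq1$ and $r\geq0$, and write $F_n(r)\equiv F^{\sq}_{\lfloor e^{nr}\rfloor}(A^n;B^n)_{\rho^{\otimes n}}$. Then
\begin{align}
r>r_k&\quad\Longrightarrow\quad\liminf_{n\to\infty}F_n(r)\geq\cos^2\frac{\pi}{k+1},\label{eq:ach}\\
r<r_{k+1}&\quad\Longrightarrow\quad\limsup_{n\to\infty}F_n(r)\leq\cos^2\frac{\pi}{k+1}.\label{eq:conv}
\end{align}
\end{theorem}

In this section we locate the thresholds and prove \eqref{eq:ach}. The converse \eqref{eq:conv} is proved in Section~\ref{sec:conv}.

\begin{proposition}[Thresholds]\label{prop:thresholds}
The sequence $r_k$ is non-decreasing. Writing $E^{\sq}=E^{\sq}(A;B)_\rho$, we have for $k\geq2$
\begin{equation}
E^{\sq}-\frac{H(B)_\rho-E^{\sq}}{k-1}\leq r_k\leq E^{\sq}.\label{eq:rk}
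\end{equation}
Furthermore, $r_k=0$ if and only if $\rho_{AB}$ is $k$-extendible.
\end{proposition}

\begin{proof}
A relay can be truncated, so $r_k\leq r_{k+1}$. Any extension gives a constant relay with $M_j=A$, which proves the upper bound. For the lower bound, put $I_j=I(B;E_j)_{\omega^j}$. Data processing and the chain rule give
\begin{equation}
I(B;M_j|E_j)_{\chi^j}\geq I(B;AE_{j+1})_{\omega^{j+1}}-I_j\geq2E^{\sq}+I_{j+1}-I_j.
\end{equation}
Now sum over $j<k$, and use $I_k\geq0$ and $I_1\leq2H(B)-2E^{\sq}$.

A $k$-extension $\gamma$ gives a relay with $\omega^j=\gamma_{A_jBE_j}$, $E_j=A_{j+1}\cdots A_k$, and trivial messages. For the other direction we follow \cite{LW18}. If $I(B;M_j|E_j)\leq\varepsilon$ for all $j$, then by \cite{FR15} the system $M_j$ can be recovered from $E_j$ to within $2\sqrt\varepsilon$ in trace norm. Composing with $\mathcal R^j$ gives a channel $E_j\to AE_{j+1}$ that takes $\omega^j_{BE_j}$ to within $2\sqrt\varepsilon$ of $\omega^{j+1}$. Apply these channels in turn to $\omega^1$, keeping each output $A$. This produces a state $\gamma_{BA_1\cdots A_k}$ with $\|\gamma_{A_jB}-\rho_{AB}\|_1\leq2k\sqrt\varepsilon$ for all $j$. If $r_k=0$, we let $\varepsilon\to0$ and use compactness.
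\end{proof}

\begin{lemma}[Clock]\label{lem:clock}
Let $\Omega^1_{ABE_1},\ldots,\Omega^k_{ABE_k}$ extend $\rho_{AB}$. Suppose that for each $j<k$ there are an extension $\xi^j_{BE_jM}$ of $\Omega^j_{BE_j}$, with $|M|=m$, and a channel $\mathcal D^j$ on $E_jM$ such that $F(\Omega^{j+1},\mathcal D^j(\xi^j))\geq f$. Then
\begin{equation}
F_m^{\sq}(A;B)_\rho\geq f\cos^2\frac{\pi}{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
The weights
\begin{equation}
p_j=\frac{2}{k+1}\sin^2\frac{\pi j}{k+1}\quad\text{satisfy}\quad\sum_{j=1}^kp_j=1,\qquad\sum_{j=1}^{k-1}\sqrt{p_jp_{j+1}}=\cos\frac{\pi}{k+1}.\label{eq:sine}
\end{equation}
Take $E=\bigoplus_jE_j$, $\omega=\bigoplus_jp_j\Omega^j$, and $\chi=\bigoplus_jp_j\xi^j$, where $\xi^k=\Omega^k_{BE_k}\otimes\pi_M$. The recovery map reads $j$. If $j<k$, it applies $\mathcal D^j$ and places the result in block $j+1$. If $j=k$, it prepares any state in block $1$. Root fidelity is additive over blocks, so it is at least $\sqrt f\sum_{j<k}\sqrt{p_jp_{j+1}}$.
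\end{proof}

\begin{proof}[Proof of \eqref{eq:ach}]
The case $k=1$ is trivial. Otherwise choose a relay with $I(B;M_j|E_j)<2r$ for all $j$. Apply state redistribution to $n$ copies of a purification of $\chi^j$, and let $T_j$ be the receiver's share of the entanglement, with $T_k$ trivial. The sender's encoding creates an extension of $(\omega^j_{BE_j})^{\otimes n}\otimes\pi_{T_j}$ by a message of dimension $\lfloor e^{nr}\rfloor$. The receiver decodes, applies $(\mathcal R^j)^{\otimes n}$, and prepares $\pi_{T_{j+1}}$. Thus Lemma~\ref{lem:clock} applies to $\Omega^j=(\omega^j)^{\otimes n}\otimes\pi_{T_j}$ with $f\to1$.
\end{proof}

\section{The converse}\label{sec:conv}

Fix $k\geq1$ and $0\leq r<r_{k+1}$.

\subsection{Single-copy inequalities}

\begin{definition}[Potential]
A potential with constant $L$ assigns a real number $V(X)=V(B|K)_X$ to every Hermitian operator $X_{BK}$, for every system $K$, in such a way that:
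\begin{enumerate}
\item for each $K$, $V$ is subadditive and positively homogeneous, and $|V(X)|\leq L\|X\|_1$;
\item $V(\Lambda(X))\leq V(X)$ for every channel $\Lambda_{K\to K'}$.
\end{enumerate}
It is additive if $V(X\oplus X')=V(X)+V(X')$ for direct sums in $K$.
\end{definition}

The first condition implies that $V$ is $L$-Lipschitz in trace norm. For a Hermitian operator $h_{BK_0}$, the function
\begin{equation}
V_h(X)\equiv\max_{\Lambda_{K\to K_0}}\Tr\{h\Lambda(X)\}
\end{equation}
is an additive potential with constant $\|h\|$. For a potential $V$ and a Hermitian operator $H_{AB}$, define
\begin{equation}
V^H(B|K)_X\equiv\sup_{K',\,\Lambda_{K\to AK'}}\big[\Tr\{H_{AB}\Lambda(X)\}+V(B|K')_{\Lambda(X)}\big].\label{eq:VH}
\end{equation}
This is again a potential, with constant $L+\|H\|$.

To dualize the definition of $r_{k+1}$ we must first relax its constraints. A \emph{trial} $y$ consists of arbitrary states $\omega^1_{ABE_1}$ and $\chi^j_{BK_jM_j}$ and arbitrary channels $\Lambda^j_{K_jM_j\to AE_{j+1}}$, for $1\leq j\leq k$. Put $\omega^{j+1}=\Lambda^j(\chi^j)$ and $c_j=I(B;M_j|K_j)_{\chi^j}$. The \emph{defect} of the trial is the largest of the numbers
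\begin{equation}
\|\omega^j_{AB}-\rho_{AB}\|_1\quad(j\leq k+1),\qquad\min_{\Gamma_{E_j\to K_j}}\|\chi^j_{BK_j}-\Gamma(\omega^j_{BE_j})\|_1\quad(j\leq k),
\end{equation}
where $\Gamma$ ranges over channels.

\begin{lemma}[Repair]\label{lem:repair}
There is a function $\eta$, depending only on $\rho_{AB}$ and $k$, with $\eta(\delta)\to0$ as $\delta\to0$, such that every trial of defect at most $\delta$ has $\max_jc_j\geq2r_{k+1}-\eta(\delta)$.
\end{lemma}

\begin{proof}
Absorb the optimal channels $\Gamma$ into $\omega^1$ and the $\Lambda^j$. Then $K_j=E_j$ and $\|\chi^j_{BE_j}-\omega^j_{BE_j}\|_1\leq\delta$. After adding a pure ancilla to $M_j$, we may assume that $\Lambda^j$ is a unitary identification $E_jM_j\cong AE_{j+1}D_j$ followed by the trace over $D_j$.

Under this identification, the $AB$ marginal of $\chi^j$ is $\delta$-close to $\rho_{AB}$. Replace $\chi^j$ by a state $\tilde\chi^j$ within $2\sqrt\delta$ of it whose $AB$ marginal equals $\rho_{AB}$. Replace $\omega^1$ by $\tilde\omega^1$ in the same way, and let $\tilde\omega^{j+1}=\Lambda^j(\tilde\chi^j)$. Now every $\tilde\omega^j$ extends $\rho_{AB}$. The remaining mismatch
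\begin{equation}
\Delta_j=\tilde\chi^j_{BE_j}-\tilde\omega^j_{BE_j}
\end{equation}
satisfies $\Tr_{E_j}\Delta_j=0$ and $\|\Delta_j\|_1\leq\delta+4\sqrt\delta$.

Let $\lambda$ be the least eigenvalue of $\rho_B$, and put $t=(d/\lambda)(\delta+4\sqrt\delta)$. By \eqref{eq:pinch}, we have $\Delta_j\leq(d/\lambda)\,\rho_B\otimes\Tr_B|\Delta_j|$. Hence there are states $\sigma^j_{E_j}$ such that
\begin{equation}
J_j\equiv t\,\rho_B\otimes\sigma^j-\Delta_j\geq0,\qquad\Tr_{E_j}J_j=t\rho_B.
\end{equation}
Choose $\sigma^{k+1}$ arbitrarily, and let $J_j'$ be a purification of $J_j$ on $BE_jM_j'$. Define
\begin{equation}
\hat\omega^j=\frac{\tilde\omega^j+t\rho_{AB}\otimes\sigma^j}{1+t},\qquad\hat\chi^j=\frac{\tilde\chi^j\oplus J_j'}{1+t},
\end{equation}
where the message system of $\hat\chi^j$ is $M_j\oplus M_j'$. Then $\hat\chi^j_{BE_j}=\hat\omega^j_{BE_j}$. Since $J_j'$ purifies $t\rho_B$, some channel on $E_jM_j'$ takes it to $t\rho_{AB}\otimes\sigma^{j+1}$. Using this channel on the second block and $\Lambda^j$ on the first takes $\hat\chi^j$ to $\hat\omega^{j+1}$.

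We have built a relay of length $k+1$ with $\|\hat\chi^j-\chi^j\|_1\leq2\sqrt\delta+2t$. The lemma follows from the uniform continuity of $I(B;M|E)=H(B|E)-H(B|EM)$.
\end{proof}

\begin{proposition}[Dual certificate]\label{prop:dual}
There exist numbers $\mu_1,\ldots,\mu_k>0$, Hermitian operators $H_1,\ldots,H_{k+1}$ on $AB$, and potentials $V_1,\ldots,V_k$ with the following properties. Put $V_{k+1}=0$ and $W_j=V_j^{H_j}$. Then, for all states $\chi_{BKM}$ and $1\leq j\leq k$,
\begin{align}
W_1(B|K)_\chi&\leq0,\label{eq:dual1}\\
W_{j+1}(B|KM)_\chi&\leq V_j(B|K)_\chi+\mu_jI(B;M|K)_\chi,\label{eq:dual2}
\end{align}
and
\begin{equation}
\beta\equiv\sum_{j=1}^{k+1}\Tr\{H_j\rho_{AB}\}-2r\sum_{j=1}^k\mu_j>0.\label{eq:dual3}
\end{equation}
\end{proposition}

\begin{proof}
Choose $\delta>0$ with $\eta(\delta)\leq r_{k+1}-r$, and $L$ with $L\delta\geq2r_{k+1}$. Let $\mathcal X$ be the set of triples $x=(\mu,H,V)$ in which $\mu$ is a probability vector, $\|H_j\|\leq L$, and each $V_j$ is an additive potential with constant $L$. This set is convex. By Tychonoff's theorem it is compact under pointwise convergence. For a trial $y$, let
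\begin{equation}
\mathcal L(x,y)=\sum_{j=1}^k\mu_jc_j+\sum_{j=1}^{k+1}\Tr\{H_j(\rho_{AB}-\omega^j_{AB})\}+\sum_{j=1}^k\big[V_j(\chi^j_{BK_j})-V_j(\omega^j_{BE_j})\big].
\end{equation}
This is continuous and affine in $x$. Two trials can be mixed by taking weighted direct sums in the systems $K_j$ and $E_j$. Since the $V_j$ are additive, $\mathcal L$ is then averaged. So the minimax theorem applies.

For $h$ on $BK_j$ we have
\begin{equation}
V_h(\chi^j_{BK_j})-V_h(\omega^j_{BE_j})\geq\min_\Gamma\Tr\{h(\chi^j_{BK_j}-\Gamma(\omega^j_{BE_j}))\}.
\end{equation}
By the finite-dimensional minimax theorem, the maximum of the right side over $\|h\|\leq L$ equals $L\min_\Gamma\|\chi^j_{BK_j}-\Gamma(\omega^j_{BE_j})\|_1$. It follows that $\max_x\mathcal L(x,y)$ is at least $\max_jc_j$ plus $L$ times the defect of $y$. By Lemma~\ref{lem:repair} and the choice of $\delta$ and $L$, this is at least $r_{k+1}+r$ for every trial. Hence some $x$ has $\inf_y\mathcal L(x,y)>2r$.

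For this $x$, the infimum over $y$ separates. It equals $\sum_j\Tr\{H_j\rho_{AB}\}+\sum_jb_j$, where
\begin{equation}
b_1=-\sup_\chi W_1(B|K)_\chi,\qquad b_{j+1}=\inf_\chi\big[\mu_jI(B;M|K)+V_j(B|K)-W_{j+1}(B|KM)\big]_\chi.
\end{equation}
These numbers are finite. Replacing $H_j$ by $H_j+b_jI$ gives \eqref{eq:dual1}--\eqref{eq:dual3}. Finally, we may increase each $\mu_j$ slightly to make it positive. This preserves \eqref{eq:dual2} by strong subadditivity.
\end{proof}

\subsection{Sequential bets}

From now on, $L$ is a common constant for all the $V_j$ and $W_j$, and $s>0$ is small enough that $sL\leq\frac12$ and $s\mu_j\leq\frac12$. Further restrictions on $s$, constants $C$, and the constants implicit in $O(\cdot)$ depend only on $d$, $k$, $L$, the $\mu_j$, and the $\|H_j\|$. \emph{They never depend on $n$ or on the dimension of an auxiliary system.} The value of $C$ may change from line to line.

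\begin{definition}[Bets]
For a potential $V$, a $V$-bet is an operator $y:KB\to K'$ such that
\begin{equation}
\Tr\{yXy^\dag\}\leq\Tr X+sV(B|K)_X\qquad\text{for all }X_{BK}\geq0.
\end{equation}
For $X_{B^nK}\geq0$, let
\begin{equation}
f_V(B^n|K)_X\equiv\sup\Tr\{YXY^\dag\},
\end{equation}
where the supremum is over products $Y=y_n\cdots y_1$ of $V$-bets $y_i:K_{i-1}B_i\to K_i$, with $K_0=K$ and the other $K_i$ arbitrary.
\end{definition}

One can picture a player who holds $K$, bets on $B_1$, receives $B_1$, then bets on $B_2$, and so on. The value $f_V$ is monotone in the operator order. It does not increase under a channel on $K$: the player can apply an isometric extension of the channel and carry its environment along, and the resulting operators are still bets because $V$ is monotone under channels. Also,
\begin{equation}
f_0(B^n|K)_X=\Tr X,\qquad f_{W_1}(B^n|K)_X\leq\Tr X,\label{eq:ends}
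\end{equation}
because the identity is a $0$-bet and, by \eqref{eq:dual1}, all the bets involved are contractions.

\begin{lemma}[Testing $AB$]\label{lem:test}
Let $w=Ue^{sH_j/2}U'$, where $U$ and $U'$ are unitaries on $AB$ within $\tau$ of the identity in operator norm. For $X_{A^nB^nK}\geq0$ and $X'=w^{\otimes n}X(w^{\otimes n})^\dag$,
\begin{equation}
f_{V_j}(B^n|K)_{X'}\leq e^{Cns(s+\tau)}f_{W_j}(B^n|A^nK)_X.
\end{equation}
\end{lemma}

\begin{proof}
For any state $\omega_{ABK}$,
\begin{equation}
\Tr\{w\omega w^\dag\}\leq1+s\Tr\{H_j\omega\}+Cs(s+\tau),\qquad\|w\omega w^\dag-\omega\|_1\leq C(s+\tau).
\end{equation}
So if $y$ is a $V_j$-bet, then
\begin{equation}
\Tr\{yw\omega w^\dag y^\dag\}\leq1+s\big[\Tr\{H_j\omega\}+V_j(B|K)_\omega\big]+Cs(s+\tau).
\end{equation}
By \eqref{eq:VH}, the bracket is at most $W_j(B|AK)_\omega$. Hence $e^{-Cs(s+\tau)}yw$ is a $W_j$-bet for a player who holds $AK$, and it remains one if the player holds further systems.

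Let $w_i$ denote $w$ acting on $A_iB_i$. It commutes with $y_l$ for $l<i$, so $y_n\cdots y_1w^{\otimes n}=(y_nw_n)\cdots(y_1w_1)$. The lemma follows.
\end{proof}

The next proposition is the $n$-copy form of \eqref{eq:dual2}, and it is the heart of the converse.

\begin{proposition}[Value of a message]\label{prop:message}
For all sufficiently small $s$, all $n$, all $X_{B^nKM}\geq0$, and $1\leq j\leq k$,
\begin{equation}
f_{W_{j+1}}(B^n|KM)_X\leq|M|^{2s\mu_j}\,e^{Cns^2}f_{V_j}(B^n|K)_X.
\end{equation}
\end{proposition}

To prove it, we let the player also bet on $M$, and we move this bet past $B_1,\ldots,B_n$ one system at a time. Write $V=V_j$, $W=W_{j+1}$, $\mu=\mu_j$, and $\theta=s\mu$.

Let $\mathcal U$ be the class of operators $u:KM\to K'$, with $K$ and $K'$ arbitrary, that have the form $u=u(\theta)$ for some function $u(z)$ as in \eqref{eq:poisson} satisfying
\begin{equation}
\|u(it)\|\leq1,\qquad\Tr_M\{u(1+it)^\dag u(1+it)\}\leq I_K\qquad(t\in\mathbb R).\label{eq:U}
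\end{equation}
This class is closed under direct sums and under left multiplication by contractions. It contains $\tau_{KM}^{\theta/2}\tau_K^{-\theta/2}$ for every state $\tau_{KM}>0$, as we see by replacing $\theta$ with $z$. In particular, it contains $|M|^{-\theta/2}I_{KM}$. By \eqref{eq:pinch} and the three-line theorem,
\begin{equation}
\|u\|\leq|M|^{\theta/2}\qquad\text{for all }u\in\mathcal U.\label{eq:unorm}
\end{equation}

\begin{lemma}[Exchange]\label{lem:exchange}
Let $s$ be sufficiently small. For every $u:KM\to K_1$ in $\mathcal U$ and every $W$-bet $y:K_1B\to K_2$, there are a $V$-bet $y':KB\to K_3$ and an operator $u':K_3M\to K_2$ in $\mathcal U$ such that
\begin{equation}
yu=e^{Cs^2}u'y'.
\end{equation}
\end{lemma}

\begin{proof}
We first compare the two orders of betting on a fixed operator $\omega_{KBM}>0$, and then remove the dependence on $\omega$.

\emph{Step 1: a normal form.} We claim that, after rescaling $\omega$, there is a state $\chi=\chi_{KBM}>0$ with
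\begin{equation}
\omega=\chi_K^{\theta/2}\chi_{KM}^{-\theta/2}\,\chi\,\chi_{KM}^{-\theta/2}\chi_K^{\theta/2}.\label{eq:normal}
\end{equation}
This is the fixed-point equation for a sandwiched R\'enyi conditional entropy (cf.\ \cite{HT16}), and we include its proof. Let $\alpha=1/(1-\theta)$, and minimize
\begin{equation}
\log\|a^{-1}\omega_{KM}(a^{-1})^\dag\|_\alpha+\log\|a^\dag a\|_{1/\theta}
\end{equation}
over invertible operators $a$ on $K$. This function is invariant under scaling and under right multiplication by unitaries. It diverges when a normalized $a$ approaches a singular operator. So it has a minimizer $a=\sigma^{\theta/2}$, where $\sigma>0$ is a state.

Put $N=a^{-1}\omega_{KM}a^{-1}$, and rescale $\omega$ so that $\Tr N^\alpha=1$. For Hermitian $Z$ on $K$, the derivative along $a(I+\varepsilon Z)$ is $2\Tr\{\sigma Z\}-2\Tr\{N^\alpha Z\}$. Hence $\Tr_MN^\alpha=\sigma$. Now $\chi=N^{\alpha\theta/2}a^{-1}\omega a^{-1}N^{\alpha\theta/2}$ has $\chi_{KM}=N^\alpha$ and $\chi_K=\sigma$, and \eqref{eq:normal} follows.

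\emph{Step 2: betting on $M$ first.} Let
\begin{equation}
\xi(z)=u(z)\chi_K^{z/2}\chi_{KM}^{-z/2}\chi^{1/2},\qquad X\equiv u\omega u^\dag=\xi(\theta)\xi(\theta)^\dag.
\end{equation}
On the imaginary axis, $\xi(it)$ is a contraction $KM\to K_1$ applied to $\chi^{1/2}$. On the other boundary line, \eqref{eq:U} gives
\begin{equation}
\|\xi(1+it)\|_2^2=\Tr\{u(1+it)(\chi_K\otimes I_M)u(1+it)^\dag\}\leq1.
\end{equation}
By \eqref{eq:poisson}, $p\equiv\Tr X\leq1$, and there is a contraction $c:KM\to K_1$ with $\|\xi(\theta)-c\chi^{1/2}\|_2\leq\theta$. Therefore $\|X-c\chi c^\dag\|_1\leq2\theta$.

Complete $c(\cdot)c^\dag$ to a channel $\Lambda_{KM\to K_1}$ by adding a completely positive map. Then
\begin{equation}
\|\Lambda(\chi)-c\chi c^\dag\|_1=1-\Tr\{c\chi c^\dag\}\leq1-p+2\theta.
\end{equation}
Since $y$ is a $W$-bet and $W$ is a potential,
\begin{align}
\Tr\{yu\omega u^\dag y^\dag\}&\leq p+sW(B|KM)_\chi+sL(1-p+4\theta)\nonumber\\
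&\leq1+s\big[V(B|K)_\chi+\mu I(B;M|K)_\chi\big]+4L\mu s^2.\label{eq:upper}
\end{align}
The second inequality uses $sL\leq1$ and \eqref{eq:dual2}.

\emph{Step 3: betting on $B$ first.} By the Hahn--Banach theorem there is a Hermitian $h_{BK}$ with $\Tr\{hZ\}\leq V(Z)$ for all Hermitian $Z_{BK}$, and with equality at $Z=\chi_{BK}$. It satisfies $\|h\|\leq L$. Take $K_3=KB$ and
\begin{equation}
y'=(I+sh)^{1/2},\qquad u'=\chi^{\theta/2}\chi_{KB}^{-\theta/2}.
\end{equation}
Then $y'$ is a $V$-bet and $u'\in\mathcal U$. For an operator $Z$ on $KB$, define
\begin{equation}
g_Z(z)\equiv\Tr\{\chi^{1+z/2}\chi_{KB}^{-z/2}Z\chi_K^{z/2}\chi_{KM}^{-z/2}\}.\label{eq:g}
\end{equation}
By \eqref{eq:normal} and the Cauchy--Schwarz inequality against $\chi^{1/2}$,
\begin{equation}
\Tr\{u'y'\omega(u'y')^\dag\}\geq|g_{y'}(\theta)|^2.
\end{equation}
Write $y'=I+sZ$, so that $Z=h/2+O(s)$. Lemma~\ref{lem:expand} in the appendix gives
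\begin{equation}
g_{y'}(\theta)=g_I(\theta)+sg_Z(\theta)=1+\frac\theta2I(B;M|K)_\chi+\frac s2V(B|K)_\chi+O(s^2).
\end{equation}
Since $I(B;M|K)\leq2\log d$, comparison with \eqref{eq:upper} yields
\begin{equation}
\Tr\{yu\omega(yu)^\dag\}\leq e^{Cs^2}\Tr\{u'y'\omega(u'y')^\dag\}.\label{eq:compare}
\end{equation}

\emph{Step 4: one choice for all $\omega$.} Let $\mathcal S$ be the set of operators $(u'y')^\dag u'y'$ on $KBM$, where $y'$ is a $V$-bet and $u'\in\mathcal U$. It is bounded, and by Step 3 it contains a positive definite element. It is also convex: to mix two choices with weights $q$ and $1-q$, stack $\sqrt q\,y_1'$ and $\sqrt{1-q}\,y_2'$ into one bet and use $u_1'\oplus u_2'$.

By \eqref{eq:compare}, continuity in $\omega$, and the minimax theorem, some $S$ in the closure of $\mathcal S$ satisfies $(yu)^\dag yu\leq e^{Cs^2}S$. Mix $S$ with weight $s^2$ of a positive definite element and approximate. This gives the same inequality, with a larger $C$, for an element $(u'y')^\dag u'y'$ of $\mathcal S$ itself. Hence $yu=e^{Cs^2/2}cu'y'$ for a contraction $c$, and $cu'\in\mathcal U$.
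\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:message}]
Let $y_1,\ldots,y_n$ be $W$-bets for a player who starts with $KM$, and let $u_0=|M|^{-\theta/2}I_{KM}$. Applying Lemma~\ref{lem:exchange} $n$ times gives $V$-bets $y_i'$ and operators $u_i\in\mathcal U$ with $y_iu_{i-1}=e^{Cs^2}u_iy_i'$. Therefore
\begin{equation}
y_n\cdots y_1=|M|^{\theta/2}e^{Cns^2}u_n\,y_n'\cdots y_1'.
\end{equation}
The product $y_n'\cdots y_1'$ does not act on $M$, so \eqref{eq:unorm} completes the proof.
\end{proof}

\subsection{An almost nilpotent contraction}

\begin{proof}[Proof of \eqref{eq:conv}]
Take any $\omega_{A^nB^nE}$, $\chi_{B^nEM}$, and $\mathcal R$ that are admissible for $F_n(r)$, and let $F$ be the fidelity they achieve. Let $\ket\phi_{A^nB^nEG}$ purify $\omega$. Choose an isometry $U:A^nG\to MG'$ such that $U\ket\phi$ purifies $\chi$, and an isometric extension $J:EM\to A^nED$ of $\mathcal R$. By Uhlmann's theorem there is a contraction $c:DG'\to G$ such that the contraction $T=cJU$ on $A^nEG$ satisfies
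\begin{equation}
\langle\phi|T|\phi\rangle=\sqrt F.
\end{equation}

\emph{Step 1: iterating $T$.} For any vector $\psi$ on $A^nB^nEG$, the marginal of $T\psi$ on $A^nB^nE$ is at most $\mathcal R$ applied to the marginal of $U\psi$ on $B^nEM$. Moreover, $U\psi$ and $\psi$ have the same marginal on $B^nE$. Proposition~\ref{prop:message} thus gives
\begin{equation}
f_{W_{j+1}}(B^n|A^nE)_{T\psi}\leq e^{2nrs\mu_j+Cns^2}f_{V_j}(B^n|E)_\psi.
\end{equation}
For each $j$, let $w_j=U_je^{sH_j/2}U_j'$ be as in Lemma~\ref{lem:test}, with a common $\tau$. Alternate that lemma with the last inequality, and use \eqref{eq:ends} at the two ends. We obtain
\begin{equation}
\big\|w_{k+1}^{\otimes n}\,T\,w_k^{\otimes n}\,T\cdots T\,w_1^{\otimes n}\big\|\leq\exp\Big(nrs\sum_j\mu_j+Cns(s+\tau)\Big).\label{eq:word}
\end{equation}

\emph{Step 2: a gentle filter.} Fix $\nu\geq1$, and define
\begin{equation}
Z_j=\sum_{i=1}^n(H_j)_{A_iB_i}-n\Tr\{H_j\rho_{AB}\},\qquad P_j=e^{-Z_j^2/(2\nu n)},\qquad S=P_1\cdots P_{k+1}.
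\end{equation}
Since $1-e^{-x^2/2}\leq|x|$ and $\phi_{A^nB^n}=\rho^{\otimes n}$, we have $\|(I-P_j)\phi\|\leq\|H_j\|/\sqrt\nu$. So the contraction $X=STS$ satisfies
\begin{equation}
\big|\langle\phi|X|\phi\rangle-\sqrt F\big|\leq\frac{2}{\sqrt\nu}\sum_j\|H_j\|.\label{eq:gentle}
\end{equation}

\emph{Step 3: $X^k$ is small.} Let $t$ be a centered Gaussian variable of variance $1/(\nu n)$. Completing the square gives two representations of $P_j$:
\begin{equation}
P_j=\mathbb E\,e^{itZ_j}=e^{\nu ns^2/8}\,\mathbb E\,e^{it\nu ns/2}e^{(s/2+it)Z_j}.
\end{equation}
The product $X^k=STS^2T\cdots S^2TS$ contains $k$ factors $T$, which separate $k+1$ groups of filters. In the $j$th group from the right, use the second representation for one factor $P_j$. Use the first representation for all other filters. Then $X^k$ equals
\begin{equation}
\exp\Big(\frac{(k+1)\nu ns^2}{8}-\frac{ns}{2}\sum_j\Tr\{H_j\rho_{AB}\}\Big)
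\end{equation}
times an average, with phases, of operators of the form appearing in \eqref{eq:word}. For these operators we can take $\tau=C\sum_l|t_l|$, where the $t_l$ are at most $2(k+1)^2$ independent copies of $t$. Using $\mathbb E\,e^{Cns|t|}\leq2e^{C^2ns^2/(2\nu)}$ and \eqref{eq:dual3}, we conclude that
\begin{equation}
\|X^k\|\leq C\exp\Big(-\frac{ns\beta}{2}+C\nu ns^2\Big).
\end{equation}
For a small enough $s$, depending on $\nu$ and $\beta$, this tends to zero as $n\to\infty$. The convergence is uniform in $\omega$, $\chi$, and $\mathcal R$.

By Lemma~\ref{lem:nilpotent} in the appendix, $|\langle\phi|X|\phi\rangle|\leq\cos(\pi/(k+1))+\|X^k\|$. Combine this with \eqref{eq:gentle}, let $n\to\infty$, and then let $\nu\to\infty$.
\end{proof}

\section{State redistribution with optimal side information}

We now return to the task of \cite{Opp08}. Let $\phi_{ABEG}$ purify $\rho_{AB}$, with $AG$ at the sender and $E$ at the receiver. They use shared entanglement and one $m$-dimensional message to move $A$ to the receiver. Let $F_m^{\red}(A;B)_\rho$ be the supremum, over purifications and protocols, of the fidelity of the final state with $\phi$.

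\begin{proposition}
For every state, $F_m^{\red}\leq F_m^{\sq}$. In particular, \eqref{eq:conv} also holds for $F^{\red}$.
\end{proposition}

\begin{proof}
Include the receiver's share of the entanglement in the extension system. The recovery map decodes and then prepares the marginal of that share afresh. Tracing out $G$ does not decrease the fidelity.
\end{proof}

\begin{theorem}[Erasure states]\label{thm:erasure}
Let $d\geq2$ and $0<q<1$. Let $\Phi$ be maximally entangled of Schmidt rank $d$, let $\ket\perp$ be an erasure flag, and let
\begin{equation}
\rho_{AB}=q\,\Phi_{AB}+(1-q)\proj{\perp}_A\otimes\pi_B.
\end{equation}
Then $E^{\sq}(A;B)_\rho=q\log d$, and for $k\geq2$,
\begin{equation}
r_k=x_k\log d,\qquad x_k\equiv\max\Big\{0,\,q-\frac{1-q}{k-1}\Big\}.
\end{equation}
Whenever $k\geq1$ and $r_k<r<r_{k+1}$,
\begin{equation}
\lim_{n\to\infty}F^{\red}_{\lfloor e^{nr}\rfloor}(A^n;B^n)_{\rho^{\otimes n}}=\cos^2\frac{\pi}{k+1}.
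\end{equation}
\end{theorem}

\begin{proof}
For any extension, measure whether $A$ is erased and condition on the result. This cannot increase $I(A;B|E)$, and the unerased branch contributes $2q\log d$. So $E^{\sq}\geq q\log d$, and \eqref{eq:rk} gives $r_k\geq x_k\log d$.

For the other direction, let $E$, $G$, and $M$ be copies of $A$. Write $\ket{[Y]}$ for the state in which the system $Y$ is maximally entangled with $B$ and the other systems present are in $\ket\perp$. For $1\leq j\leq k$, put $b_j=(j-1)(q-x_k)$ and $a_j=1-q-b_j$. Both are non-negative. The vectors
\begin{align}
\ket{\phi^j}_{ABEG}&=\sqrt q\,\ket{[A]}+\sqrt{a_j}\,\ket{[E]}+\sqrt{b_j}\,\ket{[G]}&&(j\leq k),\\
\ket{\chi^j}_{MBEG}&=\sqrt{x_k}\,\ket{[M]}+\sqrt{a_j}\,\ket{[E]}+\sqrt{b_{j+1}}\,\ket{[G]}&&(j<k)
\end{align}
are normalized, and each $\phi^j$ purifies $\rho_{AB}$. Since $q+b_j=x_k+b_{j+1}$, a unitary $AG\to MG$ takes $\phi^j$ to $\chi^j$. Since $x_k+a_j=q+a_{j+1}$, a unitary $ME\to AE$ takes $\chi^j$ to $\phi^{j+1}$. This is a relay, and
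\begin{equation}
I(B;M|E)_{\chi^j}=2(x_k+a_j)\log d-2a_j\log d=2x_k\log d.
\end{equation}
Hence $r_k=x_k\log d$, and letting $k\to\infty$ gives $E^{\sq}=q\log d$.

It remains to run the clock coherently, for $k\geq2$ and $r>r_k$. Replace the encoder and decoder of the redistribution protocol for $\chi^j$ by isometries. By Uhlmann's theorem, the parties can then take $(\phi^j)^{\otimes n}\otimes\Phi_j$ to $(\phi^{j+1})^{\otimes n}\otimes\zeta_j$ at rate $r$, with overlap tending to one. Here $\Phi_j$ is the initial entanglement, and $\zeta_j$ is a pure state of their leftover systems. With the weights \eqref{eq:sine}, use as side information the purification
\begin{equation}
\sum_{j=1}^k\sqrt{p_j}\,\ket{j}\ket{j}\otimes\ket{\phi^j}^{\otimes n}\otimes\ket{\zeta_1}\cdots\ket{\zeta_{j-1}}\ket{\Phi_j}\cdots\ket{\Phi_{k-1}},
\end{equation}
in which each party holds one copy of $j$. Controlled on $j<k$, each party applies its $j$th isometry and increments $j$. The branch $j=k$ is sent to an orthogonal state of an ancilla. The overlap with the target tends to $\sum_{j<k}\sqrt{p_jp_{j+1}}=\cos(\pi/(k+1))$. The matching upper bound is \eqref{eq:conv}.
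\end{proof}

\begin{remark}
For these states, every fidelity less than one is attainable at a rate strictly below $E^{\sq}$. This is consistent with the strong converses of \cite{BCT16,LWD16}, which assume that the side information is a tensor power. Here $\rho^{\otimes n}$ is a tensor power, but its purification is split between the parties collectively.
\end{remark}

\section{Geometric squashed entanglement}

We now specialize to the case of no communication.

\begin{theorem}[Many copies]\label{thm:copies}
If $\rho_{AB}$ is $k$-extendible but not $(k+1)$-extendible, then
\begin{equation}
\lim_{n\to\infty}F^{\sq}(A^n;B^n)_{\rho^{\otimes n}}=\cos^2\frac{\pi}{k+1},
\end{equation}
and every term of the sequence is at least this limit.
\end{theorem}

\begin{proof}
The state $\rho^{\otimes n}$ is $k$-extendible, so Lemma~\ref{lem:clock} applies with $m=f=1$. By Proposition~\ref{prop:thresholds} we have $r_{k+1}>0$, so \eqref{eq:conv} applies with $r=0$.
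\end{proof}

For a single copy, the optimization over unbounded extensions can be replaced by finite programs. For $\ell\geq1$, define
\begin{equation}
F^{[\ell]}(A;B)_\rho\equiv\max\big\{F(\gamma_{BA_1\cdots A_\ell},\gamma_{BA_2\cdots A_{\ell+1}}):\gamma_{A_1B}=\rho_{AB}\big\},
\end{equation}
where $\gamma$ is a state on $BA_1\cdots A_{\ell+1}$ and the two marginals are compared by identifying $A_{i+1}$ with $A_i$. By the semidefinite representation of the root fidelity \cite{Wat13}, $\sqrt{F^{[\ell]}}$ is the value of a semidefinite program of size polynomial in $|B||A|^{\ell+1}$.

\begin{theorem}[Semidefinite approximation]\label{thm:sdp}
For every $\rho_{AB}$ and every $\ell\geq1$,
\begin{equation}
\cos^2\Big(\frac{\pi}{\ell+2}\Big)F^{[\ell]}(A;B)_\rho\leq F^{\sq}(A;B)_\rho\leq F^{[\ell]}(A;B)_\rho.
\end{equation}
The factor on the left cannot be increased for any $\ell$.
\end{theorem}

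\begin{proof}
Given $\omega_{ABE}$ and $\mathcal R_{E\to AE}$, rename $A$ as $A_1$. Apply $\mathcal R$ a total of $\ell$ times to produce $A_2,\ldots,A_{\ell+1}$, discard $E$, and call the result $\gamma$. Let $\Gamma$ be the channel that applies $\mathcal R$ only $\ell-1$ times and then discards $E$. Then $\gamma_{BA_1\cdots A_\ell}=\Gamma(\omega_{ABE})$ and $\gamma_{BA_2\cdots A_{\ell+1}}=\Gamma(\mathcal R(\omega_{BE}))$. Monotonicity of the fidelity gives the upper bound.

Conversely, given an optimal $\gamma$, set $\Omega^j=\gamma_{BA_1\cdots A_{\ell+2-j}}$ for $1\leq j\leq\ell+1$, with $A=A_1$. Let $\mathcal D^j$ relabel each remaining $A_{i+1}$ as $A_i$. By monotonicity, Lemma~\ref{lem:clock} applies with $m=1$, $k=\ell+1$, and $f=F^{[\ell]}$.

For optimality, take an erasure state with $q=1/(\ell+1)$. By Theorem~\ref{thm:erasure} and Proposition~\ref{prop:thresholds}, it is $(\ell+1)$-extendible but not $(\ell+2)$-extendible. A symmetrized extension shows that $F^{[\ell]}=1$ on all its tensor powers, while $F^{\sq}$ tends to $\cos^2(\pi/(\ell+2))$ by Theorem~\ref{thm:copies}.
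\end{proof}

The first level $\sqrt{F^{[1]}}$ is the unextendible fidelity of Wang, Wang, and Wilde, with the roles of the two parties exchanged. They proved that it is multiplicative on tensor products \cite{WWW19}. Put $E^u\equiv-\frac12\log F^{[1]}$. The case $\ell=1$ of Theorem~\ref{thm:sdp} gives the following.

\begin{corollary}[Regularization]\label{cor:reg}
For every state,
\begin{equation}
E^u\leq E_F^{\sq}\leq E^u+\log2,\qquad\lim_{n\to\infty}\frac1nE_F^{\sq}(A^n;B^n)_{\rho^{\otimes n}}=E^u(A;B)_\rho.
\end{equation}
\end{corollary}

We can now answer the questions from \cite{SW15} that were listed in the introduction.

\begin{corollary}\label{cor:questions}
The following statements hold.
\begin{enumerate}
\item $E_F^{\sq}$ is not additive, and it is not monogamous on either side.
\item One bit of classical communication from Alice to Bob can raise $E_F^{\sq}(A;B)$ by an arbitrary amount. Discarding one classical bit held by Bob can lower it by an arbitrary amount.
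\item Discarding a system $A'$ held by Alice lowers $E_F^{\sq}(AA';B)$ by at most $2\log|A'|+\log2$.
\item For every $\varepsilon>0$ there is a state with $F(A;B|E)\geq1-\varepsilon$ and $F(B;A|E)\leq\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
An entangled $2$-extendible state has $E_F^{\sq}>0$ by faithfulness \cite{SW15}. Yet all its tensor powers have $E_F^{\sq}\leq\log2$, by Lemma~\ref{lem:clock}. Monogamy on either side, combined with monotonicity under local operations, would imply superadditivity on tensor products. This proves the first statement.

For the second and fourth statements, let $A=XQ$ and $B=B_1\cdots B_k$, where $Q$ and each $B_i$ have dimension $D$. Consider
\begin{equation}
\rho_{AB}=\frac1k\sum_{i=1}^k\proj i_X\otimes\Phi_{QB_i}\otimes\bigotimes_{l\neq i}\pi_{B_l}.
\end{equation}
This state is $k$-extendible: choose $i$ uniformly, and give $A_j$ the label $i+j$ (mod $k$) together with the entangled partner of $B_{i+j}$. So the clock extension has $F(A;B|E)\geq\cos^2(\pi/(k+1))$. If Bob receives a copy of $X$, then local operations produce $\Phi$, so $E_F^{\sq}\geq\log D$ by the normalization proved in \cite{SW15}. Taking $k=2$ proves the second statement.

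In any extension of this state, conditioned on $X=i$, the system $Q$ is maximally mixed and independent of $E$. The test $\sum_i\proj i_X\otimes\Phi_{QB_i}$ accepts the extension with certainty, but it accepts any state recovered from $AE$ by a channel on $E$ with probability $D^{-2}$. Hence $F(B;A|E)\leq D^{-2}$. Taking $k$ and $D$ large proves the fourth statement.

For the third statement, let $\psi_{AA'BK}$ purify $\rho_{AA'B}$. An optimizer for $F^{[1]}(A;B)$ has second marginal $\sigma_{AB}=\Lambda(\psi_{BA'K})$ for some channel $\Lambda_{A'K\to A}$. Let $\sigma'_{AB}=\Lambda(\pi_{A'}\otimes\psi_{BK})$. The state $\pi_{A'}\otimes\sigma'_{AB}$ is produced by a channel on $K$ alone, so it is a feasible second marginal for $F^{[1]}(AA';B)$. Choose an extension $\sigma_{AA'B}$ with $F(\rho_{AA'B},\sigma_{AA'B})=F^{[1]}(A;B)$. Two applications of \eqref{eq:pinch} give
\begin{equation}
\sigma_{AA'B}\leq|A'|^2\pi_{A'}\otimes\sigma_{AB}\leq|A'|^4\pi_{A'}\otimes\sigma'_{AB}.
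\end{equation}
Hence $F^{[1]}(AA';B)\geq|A'|^{-4}F^{[1]}(A;B)$, and Corollary~\ref{cor:reg} completes the proof.
\end{proof}

\section{Conclusion}

Extendibility, geometric squashed entanglement, and squashed entanglement all belong to one curve, the asymptotic fidelity of recovery as a function of the communication rate. Extendibility fixes the height at which the curve starts, and the geometric squashed entanglement of many copies measures that height. The curve then rises only through the values $\cos^2(\pi/(k+1))$, and squashed entanglement is the limit of the rates at which it does so.

Several questions remain. At a positive threshold, Theorem~\ref{thm:main} only bounds the fidelity between the neighboring steps, and a second-order analysis would be needed to say more. We have not shown that ordinary state redistribution attains the staircase for all states, because a general relay may discard systems at the receiver. We do not know whether the thresholds are computable, or which states have infinitely many steps. Finally, Proposition~\ref{prop:message} uses nothing about the potentials beyond their defining properties and \eqref{eq:dual2}. It may therefore yield converses for other problems whose single-letter formulas contain quantum auxiliary systems of unbounded dimension.

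\appendix
\section{Appendix}

\begin{lemma}[Uniform expansion]\label{lem:expand}
Let $\chi=\chi_{KBM}>0$ be a state, let $d=|B|$, and define $g_Z$ by \eqref{eq:g}. For $0<\theta\leq\frac12$ and every operator $Z$ on $KB$,
\begin{equation}
\Big|g_I(\theta)-1-\frac\theta2I(B;M|K)_\chi\Big|\leq2d\theta^2,\qquad\big|g_Z(\theta)-\Tr\{\chi Z\}\big|\leq(d+1)\theta\|Z\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $P(z)=\chi_K^{z/2}\chi_{KB}^{-z/2}\chi^{1/2}$ and $Q(z)=\chi_{KM}^{-z/2}\chi^{(1+z)/2}$. With $x=\operatorname{Re}z$,
\begin{equation}
\|P(z)\|_2^2=\Tr\{\chi_K^x\chi_{KB}^{1-x}\},\qquad\|Q(z)\|_2^2=\Tr\{\chi_{KM}^{-x}\chi^{1+x}\}.
\end{equation}
Both are convex in $x$, being sums of exponentials with non-negative coefficients. Both are at most $d$ at $x=\pm1$, because \eqref{eq:pinch} gives $\Tr\{\chi_K^{-1}\chi_{KB}^2\}\leq d$ and $\Tr\{\chi_{KM}^{-1}\chi^2\}\leq d$. So $\|P\|_2,\|Q\|_2\leq\sqrt d$ for $|x|\leq1$.

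It follows that the entire function $g_I(z)=\Tr\{P(\bar z)^\dag Q(z)\}$ is bounded by $d$ on the unit disk. Since $g_I(0)=1$ and $g_I'(0)=\frac12I(B;M|K)_\chi$, Cauchy's estimates give the first claim.

Cauchy's estimates also show that $P(it)$ and $Q(it)$ are within $\sqrt d\,|t|$ of $\chi^{1/2}$ in Hilbert--Schmidt norm. In the expression
\begin{equation}
g_Z(it)=\Tr\{\chi^{1/2}\chi_{KB}^{-it/2}Z\chi_K^{it/2}Q(it)\},
\end{equation}
replace $Q(it)$ by $\chi^{1/2}$. After tracing out $M$ and using cyclicity, the result equals $\Tr\{\chi^{1/2}ZP(it)\}$. Replacing $P(it)$ by $\chi^{1/2}$ as well, we find
\begin{equation}
|g_Z(it)-g_Z(0)|\leq2\sqrt d\,|t|\,\|Z\|.
\end{equation}
For $\operatorname{Re}z=1$, the Cauchy--Schwarz inequality gives
\begin{equation}
|g_Z(z)|\leq\big\|\chi^{z/2}\chi_{KB}^{-z/2}Z\chi_K^{z/2}\big\|_2\big\|\chi_{KM}^{-z/2}\chi\big\|_2\leq d\|Z\|.
\end{equation}
Indeed, the squares of the two factors are $\Tr_{KB}\{Z^\dag Z\chi_K\}\leq d\|Z\|^2$ and $\Tr\{\chi_{KM}^{-1}\chi^2\}\leq d$. Thus the entire function $(g_Z(z)-g_Z(0))/z$, which is bounded on the strip, is at most $(d+1)\|Z\|$ in modulus on both boundary lines. The three-line theorem gives the second claim.
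\end{proof}

The next lemma is a stable form of the inequality of Haagerup and de la Harpe \cite{HH92}, who treated the case $X^k=0$.

\begin{lemma}\label{lem:nilpotent}
For every contraction $X$, unit vector $\phi$, and integer $k\geq1$,
\begin{equation}
|\langle\phi,X\phi\rangle|\leq\cos\frac{\pi}{k+1}+\|X^k\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $v_j=(I-X^\dag X)^{1/2}X^j\phi$. Telescoping gives
\begin{equation}
\sum_{j=0}^{k-1}\|v_j\|^2\leq1,\qquad\langle\phi,X\phi\rangle=\sum_{j=0}^{k-2}\langle v_j,v_{j+1}\rangle+\langle X^{k-1}\phi,X^k\phi\rangle.
\end{equation}
The adjacency matrix of a path with $k$ vertices has largest eigenvalue $2\cos(\pi/(k+1))$. Hence $\sum_{j=0}^{k-2}\|v_j\|\|v_{j+1}\|\leq\cos(\pi/(k+1))$, and the lemma follows.
\end{proof}

\end{document}
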